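# Aggregated spike trains as histograms: a necessary and sufficient condition for the local limit theorem for superposed point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike trains recorded over repeated trials are routinely superposed and then summarized by a histogram. We determine exactly when the superposition can be rebuilt from its histogram by placing the spikes independently in each bin according to the mean measure. The error is measured in total variation; the number of trials tends to infinity first, and the bins are refined afterwards. The trials are i.i.d. copies of a fixed point process whose number of points has finite variance, and nothing else is assumed.

The criterion has three parts: absolute continuity with a square integrable pair correlation, an arithmetic condition, and a truncated moment condition on the higher correlation functions. When the number of points per trial is bounded, the last part says that the correlation function of order $k\ge3$ exceeds $t$ on a set of measure $o(t^{-k/(k-1)})$. We deduce a necessary and sufficient condition for the superposition to be contiguous to a Poisson process with an asymptotically quadratic log-likelihood ratio. This condition holds for Hawkes processes observed on a fixed interval from an empty past, with positive spontaneous rates and bounded interaction functions of any sign. No test based on a fixed number of growing aggregates consistently distinguishes such a process from the Poisson process with the same mean.

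## 1 Introduction

The first step in the analysis of repeated spike trains is usually to aggregate them, that is, to superpose the $n$ trials and forget which spike came from which trial. The second step is usually to count the aggregated spikes in bins, which gives the peri-stimulus time histogram. For Poisson processes the first step loses nothing. For other processes it is much less clear what survives.

Reynaud-Bouret, Tuleau-Malot, Rivoirard and Grammont [1] meet this question when they build goodness-of-fit tests on aggregated spike trains. They point out that aggregation may erase dependence between spikes, and they suspect that one of their tests gains no power against Hawkes processes as trials are added. This could be a defect of the Kolmogorov-Smirnov statistic. Indeed the aggregated process still contains every spike at its exact position, so every pattern produced by a trial is still there for a better statistic to find.

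Classical limit theorems do not decide the matter. Poisson limits for superpositions [2] require sparse components, and a superposition of spike trains is generally not Poisson [3]. The central limit theorem describes finitely many counts and says nothing about positions inside the bins. What is needed is a *local* limit theorem, in total variation on the space of configurations, playing the role of Gnedenko's theorem for lattice variables [4].

Two lines of work come closest. Cong, Xia and Zhang [5] approximate superpositions of i.i.d. point processes in a Wasserstein distance, which is insensitive to small displacements of the points. In the *broken sample problem*, each trial consists of exactly two points, one in each of two spaces. Bai and Hsing [6] proved that their dependence cannot be detected consistently when the joint density, relative to the marginals, is square integrable and the maximal correlation is less than one. Jiao, Wu and Xu [7] proved the converse by means of histograms. The second moment computation of [6, 7] uses the cycles of a permutation and is specific to pairs.

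We give a necessary and sufficient condition, valid for every point process whose number of points has finite variance. This number may be unbounded, the density may be unbounded or vanish on large sets, and the covariance may be degenerate.

Each direction needs its own idea. For sufficiency, the aggregated process need not contain an independent Poisson component to smooth it. We prove a qualitative smoothing property, akin to the zero-two law [8], and show that it improves itself to the rate $1/n$. The recursion is in the spirit of the method of compositions [9]. For necessity, we must show that the truncated second moment method, a standard tool for lower bounds in testing [10], cannot fail unless a test exists. We construct this test by giving random complex marks to the spikes.

Section 2 describes the framework. Section 3 states the criterion and presents the test behind its necessity. Section 4 treats the likelihood of the aggregated process and the power of aggregated tests. Proofs are gathered in three Additional Files.

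**Notations:** A configuration $\xi$ is a finite family of $|\xi|$ points, repetitions allowed, in a standard Borel space $\mathbb X$. For $M$ neurons, $\mathbb X=[0,T_{max}]\times\{1,\dots,M\}$. Sums over $\eta\subset\xi$ run over the $2^{|\xi|}$ subfamilies, and $\xi(B)$ is the number of points in $B$. For finite signed measures on configurations, the product $\sigma\sigma'$ denotes convolution, which corresponds to independent superposition. The norm $\|\sigma\|$ is the total mass of $|\sigma|$, so that $\|\sigma\sigma'\|\le\|\sigma\|\,\|\sigma'\|$. The law of $X$ is $\mathcal L(X)$.

## 2 Description of the framework

### 2.1 Aggregation and histograms

One trial is a point process $N$ with law $P$. **We assume throughout that $0<\mathbb E|N|^2<\infty$.** Its mean measure is $\lambda(B)=\mathbb EN(B)$, and the process aggregated over $n$ independent trials has law $P^n$.

For $s>0$, view $\Lambda_s=\sum_{k\ge0}s^k\lambda^{\otimes k}/k!$ as a measure on configurations. Then $\Pi_s=e^{-s\lambda(\mathbb X)}\Lambda_s$ is the law of the Poisson process with mean measure $s\lambda$. For $F\ge0$, Mecke's formula reads

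$$\int\sum_{\xi\subset\zeta}F(\xi,\zeta-\xi)\,\Lambda_s(d\zeta)=\iint F(\xi,\eta)\,\Lambda_s(d\xi)\Lambda_s(d\eta).\tag{1}$$

A *partition* $\mathcal B$ is a finite measurable partition of $\mathbb X$ into cells of positive $\lambda$-measure, up to null sets. Let $Q=Q_{\mathcal B}$ be the law obtained from $P$ by redrawing each point independently from $\lambda(\cdot\,|B)$, where $B$ is its cell. This is a version of interval jitter [11]. Then $Q^n$ is the law of the process rebuilt from the histogram of the aggregated process.

We say that $N$ **reduces to its histogram** if

$$\inf_{\mathcal B}\ \limsup_{n\to\infty}\|P^n-Q_{\mathcal B}^{\,n}\|=0.$$

### 2.2 Correlation functions

Suppose that $P$ has a density $j$ with respect to $\Lambda_1$. For a set $E$ of configurations, put

$$\rho^E(\xi)=\int\mathbf 1_E(\xi+\eta)\,j(\xi+\eta)\,\Lambda_1(d\eta).$$

By (1), for $f\ge0$,

$$\mathbb E[\mathbf 1_E(N)\,U_f(N)]=\int f\rho^E\,d\Lambda_1,\qquad\text{where } U_f(\xi)=\sum_{\eta\subset\xi}f(\eta).\tag{2}$$

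The restriction $\rho_k^E$ of $\rho^E$ to $k$ points is a symmetric function on $\mathbb X^k$, whose norms are taken with respect to $\lambda^{\otimes k}$. Without truncation we write $\rho_k$. Thus $\rho_1=1$, and $\rho_2$ is the pair correlation function. Given a partition, $\bar h$ denotes the average of $h$ over products of cells.

If $\rho_2\in\mathbb L_2$, let $K$ be the Hilbert-Schmidt operator on $\mathbb L_2(\lambda)$ with kernel $\rho_2-1$. Then

$$\operatorname{Var}\Big(\sum_{x\in N}f(x)\Big)=\langle f,(I+K)f\rangle .$$

Since $K$ is compact, the non-zero spectrum of $I+K$ is bounded below by some $\gamma\in(0,1]$.

### 2.3 Characters

A *character* of $N$ is a measurable function $\chi$ from $\mathbb X$ to the unit circle such that $\prod_{x\in N}\chi(x)$ is almost surely constant. Characters record the conservation laws of a trial. For instance, if the number of spikes is always even, then $\chi=-1$ is a character. We call $N$ *aperiodic* if its only character is $1$, up to null sets.

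## 3 Reduction to the histogram

### 3.1 The criterion

**Theorem 1.** *The process $N$ reduces to its histogram if and only if the following three conditions hold.*

- **[A]** *$P\ll\Pi_1$ and $\rho_2\in\mathbb L_2$.*
- **[B]** *There is a partition $\mathcal B_0$ such that every character is almost everywhere constant on each cell of $\mathcal B_0$.*
- **[C]** *There are sets $E_s$ of configurations such that, as $s\to\infty$,*
$$s\,\mathbb P(N\notin E_s)\to0\qquad\text{and}\qquad\sum_{k\ge3}\frac{s^{2-k}}{k!}\,\|\rho_k^{E_s}\|_2^2\to0 .$$

*In this case, every partition $\mathcal B$ that refines $\mathcal B_0$ satisfies*

$$\limsup_{n\to\infty}\|P^n-Q_{\mathcal B}^{\,n}\|\le\frac{1728}{\gamma}\,\|\rho_2-\bar\rho_2\|_2 .\tag{3}$$

Additional File 1 proves sufficiency and Additional File 2 proves necessity.

Condition [C] has the form of the classical criteria for sums of independent variables. One discards the trials that are too rare to appear among $s$ trials, and imposes a moment condition on the others. Inequality (3) shows that the asymptotic error is then controlled by how well the bins resolve the pair correlation. Correlations of higher order do not enter it.

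### 3.2 Trials with a bounded number of spikes

An absolute refractory period bounds the number of spikes per trial. Under such a bound the truncation can be eliminated.

**Corollary 1.** *Assume that $|N|\le m$ almost surely. Then $N$ reduces to its histogram if and only if* [A] *and* [B] *hold and*

$$t^{k/(k-1)}\,\lambda^{\otimes k}(\rho_k>t)\xrightarrow[t\to\infty]{}0\qquad\text{for }3\le k\le m.\tag{4}$$

This covers broken samples with any number of files of equal size. Two examples show that neither (4) nor [B] follows from the other conditions.

- On $\mathbb R/\mathbb Z$, let a trial consist of no point, one uniform point, or $k\ge3$ points with joint density $g(x_1+\dots+x_k)$, each case having probability $1/3$. The process is aperiodic and $\rho_2,\dots,\rho_{k-1}$ are constant. It does not reduce to its histogram if $g(u)\propto|u|^{-(k-1)/k}$ on $[-1/2,1/2]$. It does if $g(u)\propto(|u|\log(1/|u|))^{-(k-1)/k}$, although $\rho_k\notin\mathbb L_{k/(k-1)}$.
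- On the non-negative integers, let $N=\{i,i,i+1\}$ with probability $p_i\propto2^{-i^2}$. Since $\sum_i p_i/p_{i-1}<\infty$, we have $\rho_2\in\mathbb L_2$ and $\rho_3\in\mathbb L_{3/2}$, so [A] and (4) hold. But $i\mapsto z^{(-2)^i}$ is a character whenever $|z|=1$, so [B] fails.

### 3.3 A test for a pattern hidden in Poisson noise

Let $\mathcal F_s$ be the set of functions $f\ge0$ that vanish on configurations with at most two points and satisfy $\int f^2d\Lambda_s\le1$. Such an $f$ scores groups of three or more spikes. If [A] holds but [C] fails, a duality argument produces scores for which trials with $U_f(N)\ge1$ are too frequent.

To use this fact, we must detect a pattern $\xi$ with $U_f(\xi)\ge1$ among many other points, with no control on its size. Given $f\in\mathcal F_s$, a noise level $r$ and an observed configuration, proceed as follows.

1. Give each observed point $x$ an independent mark $a_x$, uniform on the disc $D'=\{z\in\mathbb C:|z-\frac12|\le\frac12\}$.
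2. Add an independent Poisson process with mean measure $3r\lambda$. Give its points independent marks, uniform on $D\setminus D'$, where $D$ is the unit disc.
3. For $k\ge3$, compute $Y_k=\sum_{|\eta|=k}f(\eta)\prod_{x\in\eta}a_x$, summing over the subfamilies of all the marked points.
4. Reject if $|Y_k|>16^{-k}$ for some $k$.

**Theorem 2.** *Let $f\in\mathcal F_s$, $0<r\le s/512$ and $\zeta\sim\Pi_r$. Applied to $\zeta$, the test rejects with probability at most $(512\,r/s)^3$. Applied to $\xi+\zeta$, where $\xi$ is any fixed configuration with $U_f(\xi)\ge1$, it rejects with probability at least $1/2$.*

The constants do not depend on $\mathbb X$, $\lambda$ or $|\xi|$. This uniformity allows Theorem 1 to cover unbounded numbers of spikes.

## 4 Likelihood of the aggregated process

### 4.1 The Gaussian likelihood

Let $I_2(h)$ be the double Wiener-Itô integral of $h$ with respect to the observed configuration compensated by $n\lambda$ [12, Chapter 12].

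**Theorem 3.** *The following statements are equivalent.*

1. *$N$ is aperiodic and satisfies* [A] *and* [C].
2. *$P^n\ll\Pi_n$, the sequence $P^n$ is contiguous to $\Pi_n$, and for some symmetric $h\in\mathbb L_2(\lambda^{\otimes2})$ and some $c\in\mathbb R$,*
$$\log\frac{dP^n}{d\Pi_n}-\frac{I_2(h)}{2n}+c\longrightarrow0\quad\text{in }\Pi_n\text{-probability}.$$

*One can then take for $h$ the kernel of $K(I+K)^{-1}$, and*
$$c=\frac12\sum_i\Big[\log(1+\kappa_i)-\frac{\kappa_i}{1+\kappa_i}\Big],$$
*where the $\kappa_i$ are the eigenvalues of $K$. Under $\Pi_n$, the likelihood ratio converges in law to that of $G_1=\bigotimes_i\mathcal N(0,1+\kappa_i)$ with respect to $G_0=\bigotimes_i\mathcal N(0,1)$, taken under $G_0$.*

### 4.2 Aggregated tests and Hawkes processes

Split the trials, independently of the data, into a fixed number $q$ of groups whose sizes tend to infinity. Call a test *aggregated* if it uses only the $q$ aggregated processes. The aggregated tests of the Poisson hypothesis in [1] have $q=2$, the groups being a subsample and its complement.

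**Corollary 2.** *Let $N$ be aperiodic and satisfy* [A] *and* [C]. *Consider aggregated tests of asymptotic level $\alpha\in(0,1)$ under Poisson trials with mean measure $\lambda$. Their largest asymptotic power against $P$ equals the power of the level $\alpha$ Neyman-Pearson test of $G_0^{\otimes q}$ against $G_1^{\otimes q}$. It is strictly less than $1$.*

*The assumptions hold for every multivariate Hawkes process on $[0,T_{max}]$ with no spike before time $0$ and conditional intensities*
$$\Big(\nu^{(m)}+\sum_{\ell=1}^M\int_0^{t-}h_\ell^{(m)}(t-u)\,dN_\ell(u)\Big)_+ ,$$
*where the $\nu^{(m)}$ are positive and the $h_\ell^{(m)}$ are bounded and of any sign.*

For these models, a lack of consistency is therefore caused by aggregation itself, whatever statistic is used. Theorem 3 and both corollaries are proved in Additional File 3.

## 5 Conclusion

For a fixed trial law with a finite-variance number of points, exactly three things can prevent an aggregated spike train from reducing to its histogram. The law may have a singular part or a pair correlation outside $\mathbb L_2$. Its conservation laws may be too fine for any finite partition. Or it may produce precise patterns of three or more spikes too often. In the absence of all three, and of any periodicity, its likelihood with respect to the Poisson process is asymptotically Gaussian and determined by the pair correlation.

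We have not obtained rates in $n$, nor allowed the observation window to grow. Moreover, failure of the criterion does not by itself show that a consistent aggregated test exists. An exact criterion for contiguity alone, in this generality, is not given here.

## 6 Additional Files

### 6.1 Additional File 1: sufficiency in Theorem 1

Assume [A], [B] and [C]. Fix a partition $\mathcal B=\{B_1,\dots,B_d\}$ refining $\mathcal B_0$, and put

$$\sigma=P-Q,\qquad\Delta=\|\rho_2-\bar\rho_2\|_2 .$$

We bound $\sigma$ after smoothing by a Poisson process, then by $Q^n$, and finally by $P^n$.

**Lemma 1.** $\limsup_{s\to\infty}s\|\sigma\Pi_s\|\le\Delta/\sqrt2$.

*Proof.* For a symmetric $h\in\mathbb L_2(\lambda^{\otimes k})$, define the signed measure

$$T_k(h)=\frac1{k!}\int h(x_1,\dots,x_k)\prod_{i=1}^k(\delta_{\{x_i\}}-\delta_\emptyset)\,\lambda^{\otimes k}(dx).$$

Expanding the product and using (1) shows that $T_k(h)\Pi_s$ has density $s^{-k}I_k(h)/k!$ with respect to $\Pi_s$. Here $I_k$ is the multiple Wiener-Itô integral for the mean measure $s\lambda$. Integrals of different orders are orthogonal, and $\mathbb EI_k(h)^2=k!\,s^k\|h\|_2^2$ [12, Chapter 12]. Hence, for finite sums,

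$$\Big\|\sum_kT_k(h_k)\Pi_s\Big\|^2\le\sum_k\frac{s^{-k}}{k!}\|h_k\|_2^2 .\tag{5}$$

Let $E=E_s\cap\{|\xi|\le s\}$, which still satisfies [C]. Expanding $\delta_\xi=\prod_{x\in\xi}\big(\delta_\emptyset+(\delta_{\{x\}}-\delta_\emptyset)\big)$, we see that the restriction of $P$ to $E$ is $\sum_{k\le s}T_k(\rho_k^E)$. Redrawing the points in their cells maps $T_k(h)$ to $T_k(\bar h)$. By (5),

$$s\|\sigma\Pi_s\|\le2sP(E^c)+\Big(\sum_{k\ge1}\frac{s^{2-k}}{k!}\,\|\rho_k^E-\bar\rho_k^E\|_2^2\Big)^{1/2}.$$

The first term and the sum over $k\ge3$ tend to $0$ by [C].

For $k=1$, we have $\rho_1^E=1-\rho_1^{E^c}$. By the Cauchy-Schwarz inequality, for $f\in\mathbb L_2(\lambda)$,

$$\langle\rho_1^{E^c},f\rangle^2\le P(E^c)\,\mathbb E\Big(\sum_{x\in N}f(x)\Big)^2\le P(E^c)\,(1+\|\rho_2\|_2)\,\|f\|_2^2 .$$

So $s\|\rho_1^{E^c}\|_2^2\to0$, and this term vanishes too.

For $k=2$, the function $\rho_2^{E^c}$ tends to $0$ in $\mathbb L_1$ and is dominated by $\rho_2\in\mathbb L_2$. It therefore tends to $0$ in $\mathbb L_2$, and the corresponding term tends to $\Delta^2/2$. □

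**Lemma 2.** *If $g\in\mathbb L_1(P)$ has mean zero, then $\|(g\cdot P)P^{n-1}\|\to0$, where $g\cdot P$ is the measure with density $g$. If $g$ is bounded, the norm is $O(n^{-1/2})$.*

*Proof.* By symmetry, $(g\cdot P)P^{n-1}$ is the image under superposition of the measure with density $n^{-1}\sum_ig(N^{(i)})$ with respect to $P^{\otimes n}$. Its norm is at most $\mathbb E|n^{-1}\sum_ig(N^{(i)})|$. □

**Lemma 3.** $\limsup_{n\to\infty}n\|\sigma Q^n\|\le6\Delta/\gamma$.

*Proof.* We approximate $Q^n$ by a law that smooths $\sigma$ as well as $\Pi_s$ does, where $s=\gamma n/2$.

*The lattice.* Let $Y=(N(B_i))_{i\le d}$, with mean $l$ and covariance $\Sigma$, and fix $y_0$ in its support. Let $H\subset\mathbb Z^d$ be the group generated by the differences $y-y_0$, for $y$ in the support. Its linear span $V$ is the range of $\Sigma$ and contains $l-y_0$.

Identify $\theta\in\mathbb R^d$ with the step function $f_\theta$. If $f\in\ker(I+K)$, then $e^{\mathrm itf}$ is a character for every real $t$, so $f$ is a step function by [B]. Thus $\ker(I+K)$ is identified with $V^\perp$, and

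$$\theta^\top\Sigma\theta\ge\gamma\min_{\theta'\in V^\perp}\|f_\theta-f_{\theta'}\|_2^2 .$$

Let $Z$ be the count vector of a process $\zeta\sim\Pi_s$. Its covariance is $sL$, with $L=\operatorname{diag}(l)$. Let $\pi$ be the projection onto $V$ that is orthogonal for the scalar product $x^\top L^{-1}x'$. The vectors $\pi Z$ and $Z-\pi Z$ are uncorrelated. So, for $\theta'\in V^\perp$,

$$\operatorname{Var}(\theta^\top\pi Z)=\operatorname{Var}\big((\theta-\theta')^\top\pi Z\big)\le s\|f_\theta-f_{\theta'}\|_2^2 .$$

Therefore $\Sigma\ge\gamma\,\pi L\pi^\top$.

*The approximation.* Let $G$ be an independent centered Gaussian vector with covariance $\Sigma-\frac\gamma2\pi L\pi^\top$. It takes values in $V$. Let $W$ be the point of the coset $ny_0-Z+H$ nearest to

$$(n-s)l-(I-\pi)(Z-sl)+\sqrt n\,G,$$

ties being broken lexicographically. This target belongs to $ny_0-Z+V$, so its distance to $W$ is bounded. Hence

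$$X_n':=Z+W=nl+\pi(Z-sl)+\sqrt n\,G+O(1).$$

Let $X_n$ be the sum of $n$ independent copies of $Y$. Both $X_n$ and $X_n'$ belong to $ny_0+H$. After centering by $nl$ and dividing by $\sqrt n$, both converge in law to $\mathcal N(0,\Sigma)$. Both also satisfy, with a constant $C$ independent of $n$,

$$\|\mathcal L(X+h)-\mathcal L(X)\|\le C|h|/\sqrt n\qquad(h\in H).\tag{6}$$

For $X_n'$, this follows from the same bound for the Poisson vector $Z$, because $W$ is unchanged when $Z$ is shifted by $h$. For $X_n$, apply Lemma 2 to
$$g=\frac{\mathbf 1_{Y=y}}{\mathbb P(Y=y)}-\frac{\mathbf 1_{Y=y_0}}{\mathbb P(Y=y_0)}.$$
This gives (6) for $h=y-y_0$. Finitely many such vectors generate $H$, and each $h$ is a signed sum of $O(|h|)$ of them.

Add to each vector an independent variable, uniform on a box of $H$ with side $\lceil\delta\sqrt n\rceil$. By (6), this changes each law by $O(\delta)$. We can couple $X_n$ and $X_n'$ so that $X_n-X_n'=o_{\mathbb P}(\sqrt n)$, so the two smoothed laws are at distance $o(1)$. Letting $\delta\to0$ gives $\|\mathcal L(X_n)-\mathcal L(X_n')\|\to0$.

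Let $R_n$ be the law of $\zeta$ completed with $(W_i)_+$ independent points of law $\lambda(\cdot\,|B_i)$ in each cell. Since $W/n\to(1-\gamma/2)l$ in probability, all the $W_i$ are non-negative with probability tending to $1$. Given the counts, $R_n$ and $Q^n$ have the same conditional law. Thus $\|R_n-Q^n\|\to0$.

*The smoothing.* For a coset $c$ of $H$, let $\Pi_s^c$ be the restriction of $\Pi_s$ to counts in $c$. As $W$ depends on $Z$ only through its coset, $R_n=\sum_c\Pi_s^cS_c$ for some probability measures $S_c$. The measure $\sigma$ is carried by counts in $y_0+H$, so the measures $\sigma\Pi_s^c$ are mutually singular. Consequently

$$\|\sigma R_n\|\le\sum_c\|\sigma\Pi_s^c\|=\|\sigma\Pi_s\| .$$

Writing $\sigma Q^{2n}=\sigma R_nQ^n+\sigma Q^n(Q^n-R_n)$, we get

$$\|\sigma Q^{2n}\|\le\|\sigma\Pi_{\gamma n/2}\|+o(1)\,\|\sigma Q^n\| .$$

By Lemma 1, the upper limit of $n\|\sigma Q^n\|$ along powers of $2$ is at most $4\Delta/(\gamma\sqrt2)$. Since $\|\sigma Q^n\|$ is non-increasing, the full upper limit is at most twice as large, and $8/\sqrt2<6$. □

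**Lemma 4.** $\|\sigma P^n\|\to0$.

*Proof.* Write $\mu\approx\mu'$ when $\|(\mu-\mu')P^n\|\to0$. This equivalence relation is preserved by linear combinations, products and norm limits. Moreover $\mu P\approx\mu'P$ implies $\mu\approx\mu'$. By Lemma 2, every probability measure $P'\ll P$ satisfies $P'\approx P$. We identify measures on $\mathbb X$ with measures on one-point configurations.

*Exchanging two points.* Consider a finite measure on pairs $(x,\xi)$ that is absolutely continuous with respect to $\lambda\otimes P$, with first marginal $\mu$. Its image under $(x,\xi)\mapsto\xi+\{x\}$ is equivalent to $\mu P$. For product densities this is Lemma 2, and their linear span is dense in $\mathbb L_1(\lambda\otimes P)$.

Put
$$b(x,y,\eta)=\min\{j(\eta+\{x\}),\,j(\eta+\{y\})\},\qquad a(x,y)=\int b(x,y,\eta)\,\Lambda_1(d\eta)\le1 .$$
For a bounded $u\ge0$, consider the image of $u(x,y)\,b(x,y,\eta)\,\lambda(dx)\lambda(dy)\Lambda_1(d\eta)$ under $(x,y,\eta)\mapsto\eta+\{x,y\}$. By (1), the preceding remark applies with either $x$ or $y$ as the extra point. Cancelling $P$, we find that

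$$\text{the two marginals of }u\,a\,\lambda^{\otimes2}\text{ are equivalent.}\tag{7}$$

*Reduction to countably many classes.* The set $\{v\in\mathbb L_1(\lambda):v\lambda\approx0\}$ is a closed subspace of a separable space. It is therefore the common kernel of a sequence of functionals $\varphi_i\in\mathbb L_\infty(\lambda)$. By (7), the map $\varphi=(\varphi_i)_i$ satisfies $\varphi(x)=\varphi(y)$ almost everywhere on $\{a>0\}$.

For almost every $x$, the set $\{y:a(x,y)>0\}$ has positive measure. Indeed $\int j(\eta+\{x\})\Lambda_1(d\eta)=\rho_1(x)=1$. And by Fubini's theorem, for almost every $(x,\eta)$, the inequality $j(\eta+\{x\})>0$ implies $\int j(\eta+\{y\})\lambda(dy)>0$.

So almost every $x$ belongs to a level set of $\varphi$ of positive measure. There are at most countably many such sets, say $C_1,C_2,\dots$. Every probability measure $\mu\ll\lambda$ on $C_i$ is equivalent to $e_i:=\lambda(\cdot\,|C_i)$.

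*The group.* For a finitely supported multi-index $m$, put $e^m=\prod_ie_i^{m_i}$. Using product densities again, every probability measure $\ll\Lambda_1$ with exactly $m_i$ points in each $C_i$ is equivalent to $e^m$. In particular $e^m\approx P$ for all $m$ in the support $\mathcal S$ of $(N(C_i))_i$.

Each index $i$ occurs in some element of $\mathcal S$, so every monomial divides a monomial that is equivalent to a power of $P$. Monomials can therefore be cancelled in equivalences. It follows that

$$\Gamma=\{m-m':e^m\approx e^{m'}\}$$

is a subgroup of $\bigoplus_i\mathbb Z$ containing $\mathcal S-\mathcal S$, and that $m-m'\in\Gamma$ implies $e^m\approx e^{m'}$.

Suppose that $e_i\not\approx e_k$. Homomorphisms into the circle separate the points of an abelian group. So some homomorphism that is trivial on $\Gamma$ takes values $z_1,z_2,\dots$ on the basis vectors with $z_i\ne z_k$. The function equal to $z_p$ on each $C_p$ is a character of $N$. By [B], $C_i$ and $C_k$ cannot both meet the same cell in positive measure.

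Hence all probability measures $\ll\lambda$ on a given cell are equivalent. By product densities, so are any two absolutely continuous laws with the same deterministic cell counts. Summing over the count vectors gives $P\approx Q$. □

Lemma 4 gives no rate. The next lemma obtains one from Lemma 3.

**Lemma 5.** *Put $x(n)=\|\sigma P^n\|$ and $y(n)=\|\sigma Q^n\|$. If $x(n)\to0$ and $\limsup ny(n)<\varepsilon\le1/144$, then $\limsup nx(n)\le36\varepsilon$.*

*Proof.* We have

$$\sigma P^{2n+m}=\sigma Q^mP^{2n}+(\sigma P^n)^2\sum_{i<m}P^iQ^{m-1-i}.$$

Since $x$ is non-increasing, this gives

$$x(3n)\le y(m)+m\,x(n)^2\qquad(1\le m\le n).$$

Take $m=\min\{n,\lfloor1/(6x(n))\rfloor\}$, with $m=n$ if $x(n)=0$. This integer tends to infinity because $x(n)\to0$. For large $n$, we therefore have $y(m)\le\varepsilon/m\le\varepsilon/n+12\varepsilon x(n)$, while $mx(n)^2\le x(n)/6$. Thus

$$3n\,x(3n)\le3\varepsilon+\tfrac34\,n\,x(n).$$

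The upper limit of $nx(n)$ along powers of $3$ is at most $12\varepsilon$. Monotonicity of $x$ gives the claim. □

**End of the proof.** We have $P^n-Q^n=\sigma\sum_{i<n}P^iQ^{n-1-i}$, and in each term one exponent is at least $\lfloor n/2\rfloor$. Hence

$$\|P^n-Q^n\|\le n\max\{x(\lfloor n/2\rfloor),\,y(\lfloor n/2\rfloor)\}.$$

If $\Delta/\gamma<1/864$, Lemmas 3, 4 and 5 bound the upper limit by $432\Delta/\gamma$. Otherwise the right side of (3) is at least $2$. This proves (3). Along refining partitions that generate the $\sigma$-field, $\Delta\to0$, so $N$ reduces to its histogram. □

### 6.2 Additional File 2: proof of Theorem 2 and necessity in Theorem 1

**Proof of Theorem 2.** The area of $D'$ is a quarter of that of $D$. So $\zeta$ and the added points together form a Poisson process with mean measure $4r\lambda$ and independent marks uniform on $D$. Such a mark satisfies $\mathbb Ea=0$ and $\mathbb E|a|^2=1/2$.

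When the observation is $\zeta$, the terms of $Y_k$ are orthogonal given the positions. By (1),

$$\mathbb E|Y_k|^2=(2r/s)^k\int_{|\eta|=k}f^2\,d\Lambda_s .$$

By Markov's inequality, the rejection probability is at most

$$\sum_{k\ge3}(512\,r/s)^k\int_{|\eta|=k}f^2\,d\Lambda_s\le(512\,r/s)^3 .$$

Now let the observation be $\xi+\zeta$, with $U_f(\xi)\ge1$. Choose $k\ge3$ such that $\sum_{\eta\subset\xi,\,|\eta|=k}f(\eta)\ge2^{-k}$. Write $a_x=c_x+u_x$, where $c_x=1/2$ for the points of $\xi$ and $c_x=0$ for all the others. Condition on the positions of these other points, without recording which of them were added. The law of $(u_x)_x$ is then invariant under multiplication by $e^{\mathrm i\theta}$.

Consequently $Y_k$ has the same law as $p(e^{\mathrm i\theta})$, where $\theta$ is an independent uniform angle and

$$p(z)=\sum_{|\eta|=k}f(\eta)\prod_{x\in\eta}(c_x+zu_x).$$

This polynomial has degree at most $k$, and $p(0)\ge4^{-k}$. Factor it as $p(z)=p(0)\prod_{i\le k}(1-b_iz)$. For every complex $b$, we have $|1-be^{\mathrm i\theta}|\ge|\sin(\theta+\arg b)|$, and the mean of $-\log|\sin\theta|$ is $\log2$. So the negative part of $\log|p(e^{\mathrm i\theta})/p(0)|$ has mean at most $k\log2$. By Markov's inequality,

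$$|p(e^{\mathrm i\theta})|>4^{-k}p(0)\ge16^{-k}$$

with probability at least $1/2$. □

In the rest of this file, $N$ reduces to its histogram.

**Necessity of [B].** Choose $\mathcal B_0$ such that $Q=Q_{\mathcal B_0}$ satisfies $\limsup\|P^n-Q^n\|<1$. Suppose that a character $\chi$ is not almost everywhere constant on a cell $B$. Then $|\int\chi\,d\lambda(\cdot\,|B)|<1$. The number of points in $B$ tends to infinity, so the mean of $\prod_x\chi(x)$ under $Q^n$ tends to $0$. Under $P^n$ this mean has modulus $1$, a contradiction.

**Necessity of [A].** Suppose that $P$ charges a $\Lambda_1$-null set. With $P^n$-probability tending to $1$, some subfamily of the points belongs to this set. By (1), this event has probability zero under every $Q_{\mathcal B}^{\,n}$. Hence $P\ll\Pi_1$.

For $\rho_2$, we compare Gaussian limits of histograms, as is done for pairs in [7]. Keep $\mathcal B_0$ as above, and let $\mathcal B$ refine it. Let $K_{\mathcal B}$ be the operator whose kernel is the $\mathcal B$-average of $\rho_2-1$. The normalized $\mathcal B$-counts under $P^n$ and $Q^n$ have centered Gaussian limits, with covariances $I+K_{\mathcal B}$ and $I+K_{\mathcal B_0}$ on the space of $\mathcal B$-step functions.

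By lower semicontinuity, these limits are at distance at most $1$. This remains true after adding an independent standard Gaussian vector. The Hellinger affinity of the resulting laws is therefore at least $1/2$, that is,

$$\prod_i\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{1/2}\ge\frac12,$$

where the $\mu_i$ are the eigenvalues of $(2I+K_{\mathcal B_0})^{-1/2}(2I+K_{\mathcal B})(2I+K_{\mathcal B_0})^{-1/2}$. This confines the $\mu_i$ to a fixed compact subset of $(0,\infty)$ and bounds $\sum_i(\mu_i-1)^2$ by an absolute constant. So the Hilbert-Schmidt norm of $K_{\mathcal B}-K_{\mathcal B_0}$ is bounded uniformly in $\mathcal B$. Martingale convergence and Fatou's lemma give $\rho_2\in\mathbb L_2$.

**Necessity of [C].** Put $\vartheta(s)=\sup_{f\in\mathcal F_s}s\,\mathbb P(U_f(N)\ge1)$.

**Lemma 6.** $\vartheta(s)\to0$.

*Proof.* Otherwise there are $\varepsilon\in(0,1)$, a sequence $s\to\infty$ and functions $f\in\mathcal F_s$ with $\mathbb P(U_f(N)\ge1)\ge2\varepsilon/s$. Since $\mathbb E|N|^2<\infty$, there is a sequence $t_s\to0$ with $s\,\mathbb P(|N|>t_s\sqrt s)\to0$. For large $s$, the set

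$$F=\{\xi:U_f(\xi)\ge1,\ |\xi|\le t_s\sqrt s\}$$

has probability at least $p=\varepsilon/s$. Write $P=(1-p)P'+pP''$, where $P''=P(\cdot\,|F)$ and $P'$ is a probability measure.

Fix $\delta\in(0,1/1024)$ and $\tau>0$. Take a partition with $\limsup\|P^n-Q^n\|<\tau$, and put $n=\lfloor\delta s\rfloor$ and $r=2n$. Given a configuration $\omega$, draw independent Poisson variables $M_B$ with means $r\lambda(B)$. Add $(M_B-\omega(B))_+$ independent points of law $\lambda(\cdot\,|B)$ in each cell, and apply the test of Theorem 2. Let $\psi(\omega)$ be the rejection probability.

Under $Q^n$, the completed counts equal $(M_B)_B$ with probability tending to $1$. The completed configuration is thus within $o(1)$ of $\Pi_r$ in law, and

$$Q^n(\psi)\le(1024\,\delta)^3+o(1).$$

Under $\delta_\xi Q^{n-1}$ with $\xi\in F$, the completed configuration consists, outside an event of probability $o(1)$, of $\xi$ and of $M_B-\xi(B)$ independent points in each cell. Since $|\xi|=o(\sqrt n)$, the law of $(M_B-\xi(B))_B$ is within $o(1)$ of that of $(M_B)_B$. By Theorem 2,

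$$(\delta_\xi Q^{n-1})(\psi)\ge\tfrac12-o(1),\qquad\text{uniformly in }\xi\in F.$$

Finally, $P^n\ge np\,(1-p)^{n-1}P''P'^{\,n-1}$. The measure $(1-p)^{n-1}P'^{\,n-1}$ is dominated by $P^{n-1}$ and has mass at least $1-np$. Hence

$$P^n(\psi)\ge np\,\big[(P''P^{n-1})(\psi)-np\big]\ge np\,\big[\tfrac12-\tau-np-o(1)\big].$$

As $np\to\varepsilon\delta$, comparison with $Q^n(\psi)$ yields

$$\varepsilon\delta\,(\tfrac12-\tau-\delta)\le(1024\,\delta)^3+\tau .$$

Let $\tau\to0$, divide by $\delta$, and let $\delta\to0$. We obtain $\varepsilon\le0$, a contradiction. □

It remains to construct the sets $E_s$. If $f\in\mathcal F_s$ and $0<t\le1$, then $f/t\in\mathcal F_{t^{2/3}s}$, because $f$ vanishes on configurations with fewer than three points. The function $\vartheta$ is bounded, since $\vartheta(s)\le s$ and $\vartheta(s)\to0$. By dominated convergence,

$$\sup_{f\in\mathcal F_s}s\,\mathbb E\min\{1,U_f(N)\}\le\int_0^1t^{-2/3}\,\vartheta(t^{2/3}s)\,dt\longrightarrow0 .\tag{8}$$

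Let $\mathcal W$ be the set of weights $0\le w\le1$ that vanish on $\{|\xi|>s\}$. It is convex and weak-* compact in $\mathbb L_\infty(P)$. Define $\rho^w$ like $\rho^E$, with $w$ in place of $\mathbf 1_E$. By (2) and $\mathbb L_2$ duality,

$$\sup_f\,\mathbb E[w(N)U_f(N)]=\Big(\sum_{k\ge3}\frac{s^{-k}}{k!}\|\rho_k^w\|_2^2\Big)^{1/2}=:J(w),$$

where $f$ runs over the convex set of bounded elements of $\mathcal F_s$.

The map $(w,f)\mapsto\mathbb E[1-w(N)+w(N)U_f(N)]$ is affine in each variable and continuous in $w$. For such a map on the product of a compact convex set and a convex set, the minimum and the supremum can be exchanged [13]. Therefore

$$\min_{w\in\mathcal W}\big\{\mathbb E[1-w(N)]+J(w)\big\}\le\mathbb P(|N|>s)+\sup_{f\in\mathcal F_s}\mathbb E\min\{1,U_f(N)\}=o(1/s),$$

by (8). Let $w_s$ be a minimizer and $E_s=\{w_s\ge1/2\}$. Since $\mathbf 1_{E_s}\le2w_s$ and $\mathbf 1_{E_s^c}\le2(1-w_s)$, these sets satisfy [C]. This completes the proof of Theorem 1. □

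### 6.3 Additional File 3: proofs of Theorem 3 and the corollaries

**Proof of Corollary 1.** We show that, under [A], conditions [C] and (4) are equivalent.

Assume [C] and write $\rho_k=\rho_k^{E_s}+\rho_k^{E_s^c}$. We have $\|\rho_k^{E_s}\|_2^2=o(s^{k-2})$ and $\|\rho_k^{E_s^c}\|_1\le m^kP(E_s^c)=o(1/s)$. By Markov's inequality, $\lambda^{\otimes k}(\rho_k>2s^{k-1})=o(s^{-k})$, which is (4).

Conversely, assume (4). As $1<k/(k-1)<2$, integration of the tail gives

$$\int\rho_k\mathbf 1_{\rho_k>s^{k-1}}=o(1/s),\qquad\int\rho_k^2\,\mathbf 1_{\rho_k\le s^{k-1}}=o(s^{k-2}).$$

Let $E_s$ be the set of configurations that have no subfamily $\eta$ with $3\le|\eta|\le m$ and $\rho(\eta)>s^{|\eta|-1}$. The first estimate and (2) give $P(E_s^c)=o(1/s)$. Since $\rho_k^{E_s}\le\rho_k\mathbf 1_{\rho_k\le s^{k-1}}$, the second estimate completes [C]. □

**Proof of Theorem 3.** *1 implies 2.* Aperiodicity gives [B] and $\ker(I+K)=\{0\}$. Hence $I+K\ge\gamma I$, and $I+K_{\mathcal B}\ge\gamma I$ for every partition. Also, the lattice $H$ of Lemma 3 is $\mathbb Z^d$, since a non-trivial homomorphism from $\mathbb Z^d/H$ to the circle would give a non-trivial character.

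The lattice local limit theorem [4, Chapter 5] therefore applies. Uniformly in $y\in\mathbb Z^d$, the difference between $n^{d/2}\mathbb P(X_n=y)$ and the $\mathcal N(0,\Sigma)$ density at $(y-nl)/\sqrt n$ tends to $0$. Apply it also to the Poisson counts. Let $Z_n$ be the observed counts, centered by $nl_i$ and divided by $\sqrt{nl_i}$, and put $A_{\mathcal B}=K_{\mathcal B}(I+K_{\mathcal B})^{-1}$. In $\Pi_n$-probability,

$$\log\frac{dQ^n}{d\Pi_n}=\frac12\langle Z_n,A_{\mathcal B}Z_n\rangle-\frac12\log\det(I+K_{\mathcal B})+o(1)=\frac{I_2(h_{\mathcal B})}{2n}-c_{\mathcal B}+o(1).$$

Here $h_{\mathcal B}$ is the kernel of $A_{\mathcal B}$ and $c_{\mathcal B}=\frac12[\log\det(I+K_{\mathcal B})-\operatorname{tr}A_{\mathcal B}]$. The second equality holds because the diagonal terms of the quadratic form converge to $\operatorname{tr}A_{\mathcal B}$.

Along refining partitions that generate the $\sigma$-field, $K_{\mathcal B}\to K$ in Hilbert-Schmidt norm. The resolvent identity gives $h_{\mathcal B}\to h$ in $\mathbb L_2$. Moreover

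$$2c_{\mathcal B}=\log{\det}_2(I+K_{\mathcal B})+\operatorname{tr}(K_{\mathcal B}A_{\mathcal B})\longrightarrow2c,$$

since the regularized determinant $\det_2$ is continuous for the Hilbert-Schmidt norm [14, Chapter 9].

Under $\Pi_n$, the variable $I_2(h-h_{\mathcal B})/n$ is centered with variance $2\|h-h_{\mathcal B}\|_2^2$. By (3), the upper limit of the $\mathbb L_1(\Pi_n)$ distance between the densities of $P^n$ and $Q^n$ tends to $0$ along the partitions. The variables $I_2(h_{\mathcal B})/(2n)-c_{\mathcal B}$ form a tight family, so we may pass to logarithms. This proves the expansion.

The same approximation and the central limit theorem show that $I_2(h)/n$ converges in law to $\sum_i\frac{\kappa_i}{1+\kappa_i}(g_i^2-1)$, with independent standard normal $g_i$. Thus the likelihood ratio converges in law to $dG_1/dG_0$. The measures $G_0$ and $G_1$ are equivalent by Kakutani's theorem, because $\kappa_i>-1$ and $\sum_i\kappa_i^2<\infty$. The limit therefore has mean one, and Le Cam's first lemma [15, Chapter 6] gives contiguity.

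*2 implies 1.* Let $L_n=dP^n/d\Pi_n$. The density of $Q^n$ is the conditional expectation of $L_n$ given the histogram, and $V_n=\exp(I_2(\bar h)/(2n)-c)$ is a function of the histogram. So, for every $R>0$, with expectations under $\Pi_n$,

$$\|P^n-Q^n\|\le2\,\mathbb E|L_n-\min(V_n,R)|\le2\,\mathbb E(L_n-R)_++2R\,\mathbb E\min\{1,|\log L_n-\log V_n|\}.$$

By contiguity, the upper limit of the first term tends to $0$ as $R\to\infty$. That of the second is at most $\sqrt2\,R\,\|h-\bar h\|_2$. Hence $N$ reduces to its histogram, and Theorem 1 gives [A] and [C].

Let $\chi\ne1$ be a character, so that $\prod_x\chi(x)$ takes a single value under $P^n$. Its mean under $\Pi_n$ is $\exp(n\int(\chi-1)\,d\lambda)$, which tends to $0$. That value therefore has $\Pi_n$-probability at most $1/2+o(1)$. So $L_n=0$ with probability at least $1/2-o(1)$, contradicting the tightness of $\log L_n$. □

**Proof of Corollary 2.** The $q$ aggregates are independent. By Theorem 3, their joint likelihood ratio converges in law to that of $G_1^{\otimes q}$ with respect to $G_0^{\otimes q}$, and it is uniformly integrable. The Neyman-Pearson powers therefore converge to the Gaussian one. This power is less than $1$ because the two Gaussian measures are equivalent.

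For the Hawkes process, there is a constant $a$ such that each conditional intensity is at most $a(1+N_{t-})$, where $N_{t-}$ counts all earlier spikes. By thinning, $N$ is contained in the process whose $M$ intensities equal this bound, computed from its own past. That process is a Yule process with uniform labels. Given a standard exponential variable $\mathcal E$, it is Poisson with intensity $a\mathcal Ee^{aMt}$ for each neuron [16]. So $|N|$ has finite variance, and the correlation functions of $N$ with respect to Lebesgue measure are at most $k!\,(ae^{aMT_{max}})^k$.

By the likelihood formula for counting processes, $P$ is absolutely continuous with respect to the unit rate Poisson law and charges the empty configuration. On one-point configurations, its Lebesgue density is at least $e^{-2aMT_{max}}\min_m\nu^{(m)}$. It follows that $N$ is aperiodic and that the density of $\lambda$ is bounded below. Hence $P\ll\Pi_1$ and $\|\rho_k\|_2\le k!\,C^k$ for some $C$, which gives [A].

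For [C], take $E_s=\{|\xi|\le\sqrt s\}$. Then $sP(E_s^c)\to0$, and the sum in [C] is at most

$$\sum_{3\le k\le\sqrt s}k!\,C^{2k}s^{2-k}=O(1/s),$$

because the ratio of consecutive terms is at most $1/2$ for large $s$. □
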